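# Veto or Cycle: A Dichotomy for Lipschitz Directional Aggregation in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses based on trusted server data are meant to judge clients without imposing the server's own objective. We show that this goal conflicts with convergence, even when nobody attacks. We consider rules that combine unit gradient directions with nonnegative weights that are locally Lipschitz functions of the pairwise cosines. Take any connected open region of linearly independent inputs on which the aggregate is nonzero and which contains an input with all cosines positive. Exactly one of two things happens there. Either one fixed participant has a veto, so that the aggregate never opposes its direction, or the rule has a stable cycle on smooth, strongly convex losses. The dimension and condition number depend on the rule and the region. If one client can neither stall nor reverse the rule when everyone else agrees, only the trusted server can hold a veto over its maximal region. Such a rule can therefore avoid cycles only by never ascending the trusted loss there. The cycles survive finite history windows and server momentum, and they yield nonconvergent runs with server Adam. For nonconvex losses in any dimension at least three, we obtain the same conclusion for robust locally Lipschitz rules that follow unanimous submissions, even when they use magnitudes and coordinates.

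## 1 Introduction

A federated server improves a shared model by combining updates that it cannot verify (McMahan et al., 2017). One family of defenses discards the length of each update and decides its weight from angles alone. Fed-NGA averages unit directions (Zuo et al., 2025). FLTrust weights them by their alignment with a reference computed on trusted server data (Cao et al., 2021). History-Guided Directional Aggregation (HGDA) accumulates such alignments over a sliding window and passes the weighted directions to a server optimizer (Anonymous, 2026).

The trusted dataset is small and may be biased. It is therefore supposed to assess the clients, while the clients determine what is learned. The HGDA paper makes this division of roles explicit. Its analysis bounds the smallest gradient norm along a run, up to an error that grows with heterogeneity. Such a bound leaves two questions open: whether training settles, and whose loss it decreases.

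We show that the two questions are linked. Suppose that a rule assigns nonnegative, locally Lipschitz weights from the cosines between gradient directions. If it can overrule each participant somewhere in one connected region of operation, then it circles forever on some strongly convex problem without attackers. Robustness requires that each client can be overruled. Hence a robust rule of this kind must either admit cycles or give the trusted server a veto.

Convexity is what makes this difficult. A convex gradient constrains the loss globally, because every better model must lie in one half-space. The aggregate must therefore approach every model preferred by all participants with positive weight, and yet the trajectory must return to its start. The rule is also arbitrary and may place all its weight on one participant for most of the run.

This paper makes the following contributions.

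- We characterize the locally Lipschitz directional rules with nonnegative weights that admit stable cycles on strongly convex losses. On each operating region, they are exactly the rules without a veto (Theorem 1).
- For nonconvex losses in dimension at least three, we treat all locally Lipschitz rules that follow unanimous submissions. Each has a stable cycle or, on its operating region, never ascends one fixed linear combination of the losses (Theorem 2).
- We deduce that a rule in either class that withstands one Byzantine client can avoid cycles only by deferring to the trusted loss (Corollary 1). For directional rules, finite windows, momentum and Adam do not restore a convergence guarantee (Proposition 1).

## 2 Related Work

**Limits of robust aggregation.** Karimireddy et al. (2021) show that permutation-invariant methods fail under gradient noise and an attack, and that momentum repairs this failure. Heterogeneity imposes an error floor (Karimireddy et al., 2022; Allouah et al., 2023). These results concern the accuracy attainable against an adversary. Our instances have neither noise nor an adversary.

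**Nonlinear aggregation of convex gradients.** Clipping can destroy the gradient structure of an update field (Song et al., 2021), and so can local training (Charles & Rush, 2022). The closest result is due to Boudou et al. (2026), who show that only affine aggregation preserves the monotonicity of convex gradients. Loss of monotonicity does not itself imply cycles: FLTrust with gradient references is not affine, yet its flow decreases the trusted loss. Theorem 1 determines which directional rules actually cycle.

**Trusted server data.** Zeno (Xie et al., 2019) and Bant (Molodtsov et al., 2025) score updates by the decrease of a trusted loss. FLTrust and HGDA score them by alignment with trusted training. In these methods, deference to the server is a design choice. Corollary 1 gives conditions under which it is necessary.

**Social choice.** A unit gradient carries only ordinal information, as in Arrow (1951). The link between acyclic collective choice and vetoes is classical (Blau & Deb, 1977; Nakamura, 1979), as are cycles in spatial voting (McKelvey, 1976; Schofield, 1978). Those cycles may follow any move approved by a winning coalition. Ours must follow the exact direction computed by a given rule and must trap nearby runs. The separation argument in Theorem 2 is in the spirit of Harsanyi (1955). Our passage from orderings to convex losses follows the idea of revealed preference (Afriat, 1967; Chiappori & Rochet, 1987).

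## 3 Framework and Results

### 3.1 Setting and server references

There are $n$ participants. At most one is the trusted server, and the others are clients. Participant $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$. We call a loss *smooth* if its gradient is Lipschitz. In every round, each participant submits

$$g_i=-\nabla F_i(x),\qquad\text{with direction}\quad u_i=g_i/\|g_i\|.$$

The server's submission is its trusted reference. A rule turns the submissions into an aggregate $U(x)$, whose *flow* is $\dot x=U(x)$.

**Definition 1 (Stable cycle).** An embedded closed orbit $\Gamma$ of the flow is a *stable cycle* if it has arbitrarily small open neighborhoods $\mathcal N$ with the following property. For some $\epsilon>0$, every sequence

$$x_{t+1}=x_t+\eta_t\big(U(x_t)+e_t\big),\qquad x_0\in\mathcal N,\quad 0<\eta_t\le\epsilon,\quad\|e_t\|\le\epsilon, \tag{1}$$

stays in $\mathcal N$, and it winds around $\Gamma$ infinitely often if $\sum_t\eta_t=\infty$.

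One fixed instance thus defeats all small constant or nonsummable decreasing step sizes, from an open set of initial models. The oscillation does not shrink with the step size.

### 3.2 Directional rules

The *profile* of the submissions is the cosine matrix $G=(\langle u_i,u_j\rangle)_{ij}$. Let $\mathcal G$ be the set of positive definite matrices with unit diagonal. A *directional rule* is a map $w:\mathcal G\to[0,\infty)^n$ such that $\{w\ne0\}$ is open in $\mathcal G$ and $w$ is locally Lipschitz there. In every dimension, it outputs

$$U=\sum_i w_i(G)\,u_i,\qquad\text{so that}\quad\langle U,u_i\rangle=(Gw(G))_i. \tag{2}$$

Its behavior on linearly dependent submissions is unrestricted, so it may merge exact copies as HGDA does. It need not treat participants symmetrically.

An *operating region* is a connected open set $\Omega\subseteq\{w\neq0\}$ that contains a profile with positive entries. If the weights never vanish simultaneously, we may take $\Omega=\mathcal G$. Participant $i$ has a *veto* on $\Omega$ if $\langle U,u_i\rangle\ge0$ for every profile in $\Omega$.

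**Theorem 1 (Veto or cycle).** *For every directional rule and operating region $\Omega$, exactly one of the following holds.*

*(a) Some participant has a veto on $\Omega$.*

*(b) In some finite dimension, there are smooth, strongly convex losses $F_1,\dots,F_n$ with a stable cycle $\Gamma$ on which the profile stays in $\Omega$ and no loss is constant.*

*In case (b), for any $C>0$ the losses can be chosen so that one point $z\in\Gamma$ satisfies*

$$\max_{\Gamma}F_i-\min F_i\ \ge\ C\,\big(F_i(z)-\min F_i\big)\qquad\text{for every }i.$$

The last statement shows that a cycle can be costly for everyone. Each lap passes the model $z$, and each lap then multiplies every participant's excess loss by at least $C$ at some point.

### 3.3 Rules that use magnitudes

A *general rule* is a map $A:(\mathbb R^d\setminus\{0\})^n\to\mathbb R^d$ with two properties. First, $\{A\neq0\}$ is open and $A$ is locally Lipschitz there. Second, $A(g,\dots,g)$ is a positive multiple of $g$. The aggregate is $U=A(g_1,\dots,g_n)$. Its operating region $\Omega^*$ is the component of $\{A\ne0\}$ containing the unanimous tuples.

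**Theorem 2 (Fixed objective or cycle).** *For every general rule in dimension $d\ge3$, at least one of the following holds.*

*(a) There is a nonzero $\lambda\in\mathbb R^n$ such that $\langle U,\sum_i\lambda_ig_i\rangle\ge0$ throughout $\Omega^*$.*

*(b) There are smooth, bounded losses on $\mathbb R^d$ with a stable cycle.*

### 3.4 Proof overview

For Theorem 1, we choose a loop of profiles that overrules each participant in turn. Each loss makes almost all of its increase during that participant's turn. We then realize the loop on a closed curve with two scales. A slow component approaches every model preferred by a participant who currently carries substantial weight. A fast component makes distant models almost perpendicular to the velocity. Small tilts of the submissions can then place all better models in the correct half-spaces. Extra coordinates restore the prescribed cosines exactly, so the rule returns the prescribed weights. Finally, we add curvature that rotates all submissions toward the curve together, leaving their cosines unchanged to first order. Appendices A–C contain the proofs.

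## 4 Consequences

### 4.1 Robustness to Byzantine updates

We call a rule *resilient* if there is $\theta>0$ with the following property. Whenever all participants except one client submit vectors within $\theta\|g\|$ of some $g\neq0$,

$$\langle U,g\rangle>\theta\,\|U\|\,\|g\|. \tag{3}$$

For directional rules, we require this only on linearly independent submissions. Resilience asks only that one client cannot stall or reverse training when everyone else agrees. For a resilient directional rule, let $\Omega^*$ be the component of $\{w\ne0\}$ containing $(1-\epsilon)\mathbf 1\mathbf 1^\top+\epsilon I$ for all small $\epsilon>0$.

**Corollary 1 (Only the server can prevent cycles).** *A resilient directional or general rule has a stable cycle without any attack, unless there is a trusted server whose submission satisfies $\langle U,g_{\rm server}\rangle\ge0$ throughout $\Omega^*$. For a directional rule, the cycle has smooth, strongly convex losses. For a directional rule without a trusted server, it can be chosen so that, at each point, all but one of the clients agree up to any prescribed positive angle.*

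For example, uniform normalized averaging of three or more clients cycles on strongly convex losses. Coordinate-wise median of three or more clients cycles on smooth nonconvex losses. Filters and stopping thresholds cannot remove either failure while the rule remains resilient, uses no trusted data and stays in its class.

### 4.2 Client histories and server optimization

A *windowed rule* uses bounded nonnegative weights $\widehat w(G_t,\dots,G_{t-W+1})$, and any bounded weights while its window fills. Its *steady rule* is $w(G)=\widehat w(G,\dots,G)$.

**Proposition 1 (Windows, momentum and Adam).** *Suppose that the steady rule is a directional rule with no veto on an operating region $\Omega$, and that $\widehat w$ is continuous at $(G,\dots,G)$ for every $G\in\Omega$. Fix $W$ and a momentum parameter $\beta\in[0,1)$. On the instance of Theorem 1(b), every run that starts sufficiently near $\Gamma$ and uses sufficiently small nonsummable step sizes winds around $\Gamma$ forever. For server Adam with fixed parameters and a positive denominator constant, the same holds for runs started in an isometric copy of this instance inside a larger strongly convex instance.*

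Replacing $F_i(x)$ by $R^2F_i(x/R)$ preserves the condition number and has the effect of dividing all step sizes by $R$. Hence every fixed bounded, nonsummable schedule also fails on some instance. Appendix D proves Corollary 1 and Proposition 1.

### 4.3 Learning beyond the trusted set

Consider HGDA with full participation, gradient submissions and both references equal to the trusted gradient direction. With its default regularizer, the steady weight of client $i$ is proportional to

$$\frac{Wr_i}{\sqrt{Wr_i+2}},\qquad r_i=[\langle u_i,u_{\rm server}\rangle]_+ .$$

The server therefore has a veto, as it does in FLTrust. It is tempting to relax this veto so that clients can correct a biased reference. With at least three clients, however, adding any positive base weight to every client leaves no veto. Theorem 1 then produces a cycle, however small the base weight is.

Keeping the veto also has a cost. The flow cannot increase the trusted loss while its profile stays in the operating region. If that loss is $\mu$-strongly convex with minimizer $x_{\rm server}$, then during this time

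$$\|x(t)-x_{\rm server}\|^2\le\frac2\mu\big(F_{\rm server}(x(0))-\min F_{\rm server}\big).$$

A model that already fits the trusted data remains near the server's solution, regardless of how many benign clients prefer another one.

## 5 Limitations

The results are worst-case statements for exact gradients and full participation. In Theorem 1, the dimension, condition number and size of the trapping neighborhood depend on the rule and the region. We give no bounds on them. The losses are heterogeneous, so the cycles are consistent with existing guarantees of convergence to a neighborhood. Theorem 2 makes no claim about convex losses, and we do not treat unbounded memory or discontinuous selection rules such as Krum.

The veto is a first-order property of the steady aggregate. Deployed HGDA uses finite steps, multi-epoch references and Adam, so its trusted loss need not decrease in every round. A veto also permits learning in directions to which the trusted loss is insensitive.

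## 6 Conclusion

On each operating region, a locally Lipschitz directional rule with nonnegative weights either grants a veto or cycles on some strongly convex problem. Robustness to one client leaves the trusted server as the only possible holder of a veto over the maximal region. For nonconvex losses, access to magnitudes does not change this conclusion. Within these classes, a robust defense that never cycles must let its trusted data restrict which models it can reach.

## AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## A Interpolation and Stability

For points $s,t$ of a circle $\mathbb T$, we write $\sigma$ for a representative of $t-s$ of smallest absolute value.

We use the following theorem of Azagra & Mudarra (2017). Let values $f(x)$ and vectors $a(x)$ be given on an arbitrary subset of a Hilbert space. Suppose that, for some $L>0$ and all $x,y$ in that subset,

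$$f(y)-f(x)-\langle a(x),y-x\rangle\ge\tfrac1{2L}\|a(y)-a(x)\|^2 .$$

Then a convex function with Lipschitz gradient on the whole space has these values and gradients.

**Lemma 1 (Interpolation along a curve).** *Let $\gamma,g:\mathbb T\to\mathbb R^d$ be Lipschitz and let $f:\mathbb T\to\mathbb R$. Suppose that, for some $b>0$ and all $s,t$,*

$$f(t)-f(s)+\langle g(s),\gamma(t)-\gamma(s)\rangle\ge b\sigma^2. \tag{4}$$

*Then $\gamma$ is injective, and some smooth, strongly convex loss $F$ satisfies $F\circ\gamma=f$ and $-\nabla F\circ\gamma=g$.*

*Proof.* Adding (4) to its version with $s,t$ exchanged shows that $\gamma$ is injective. Consider the values $f-\frac\mu2\|\gamma\|^2$ and gradients $-g-\mu\gamma$. This change subtracts $\frac\mu2\|\gamma(t)-\gamma(s)\|^2$ from the left side of (4), which remains at least $b\sigma^2/2$ for small $\mu>0$. The new gradients are Lipschitz in $s$, so the extension theorem applies. Add $\frac\mu2\|x\|^2$ to the extension. □

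Near an embedded closed $C^{1,1}$ curve $\Gamma$, each point $x$ has a unique nearest point $\pi(x)\in\Gamma$. The displacement $y=x-\pi(x)$ is continuous, and $\nabla\|y\|^2=2y$ (Federer, 1959).

**Lemma 2 (Trapping).** *Let such a curve $\Gamma$ be a periodic orbit of a field $U$ that is continuous and nonzero near $\Gamma$. Suppose that, uniformly as $y\to0$,*

$$\langle U(x),y\rangle\le\big(b(\pi(x))+o(1)\big)\|y\|^2,$$

*where $b$ is continuous and has time average $-\bar b<0$ along the orbit. Then $\Gamma$ is a stable cycle.*

*Proof.* Define $\Psi$ on $\Gamma$ by integrating $-2(b+\bar b)$ along the flow. This function is periodic and $C^1$, so it extends to a $C^1$ function near $\Gamma$. The function $\mathcal L=\|y\|^2e^{\Psi}$ satisfies

$$\langle\nabla\mathcal L,U\rangle\le(-2\bar b+o(1))\,\mathcal L\le-\bar b\,\mathcal L$$

near $\Gamma$. Let $\mathcal N$ be the tube $\{\mathcal L<r\}$ for small $r$. For small $\epsilon$, a step (1) from $\{\mathcal L\le r/2\}$ stays in $\mathcal N$. A step from $\{r/2\le\mathcal L<r\}$ decreases $\mathcal L$, by uniform continuity of $\nabla\mathcal L$. Thus $\mathcal N$ is invariant.

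The time coordinate of the orbit extends to a circle-valued $C^1$ function $\vartheta$ near $\Gamma$, with $\langle\nabla\vartheta,U\rangle=1$ on $\Gamma$. For small $r$ and $\epsilon$, each step advances $\vartheta$ by at least $\eta_t/2$. □

## B Proof of Theorem 1

If participant $i$ has a veto, then $F_i$ is nonincreasing on every closed orbit with profiles in $\Omega$, and hence constant on it. Thus (a) excludes (b). We now assume that nobody has a veto, which forces $n\ge2$, and construct the cycle.

### B.1 A loop of profiles

For $G\in\Omega$, define

$$v=\frac{w(G)}{\sqrt{w(G)^\top Gw(G)}},\qquad c=Gv .$$

Here $c_i$ is the cosine between $u_i$ and the aggregate. We have $v_i\ge0$, $|c_i|\le1$ and $\sum_iv_ic_i=1$.

Choose $G^0\in\Omega$ with positive entries. At $G^0$, every $c_i$ is positive, and we relabel the participants so that $v_1c_1\ge1/n$. For each $i$, choose $G^i\in\Omega$ with $c_i<0$. Let $\mathbb T=\mathbb R/(6n+1)\mathbb Z$. Since $\Omega$ is open and connected, it contains a Lipschitz loop $G(s)$ with

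$$G(s)=G^0\ \text{ on }B=[0,\tfrac12],\qquad G(s)=G^i\ \text{ on }[6i-5,6i].$$

The functions $v(s)$ and $c(s)$ are Lipschitz. Let $\Lambda\ge1$ be a Lipschitz constant for all $c_i$, and put $V=\max_s\sum_iv_i(s)$.

The open sets $\{v_ic_i>1/(2n)\}$ cover $\mathbb T$, and the first contains $B$. Choose a $C^\infty$ partition of unity $\omega_1,\dots,\omega_n$ supported in these sets, with $\omega_1=1$ on $B$. On the support of $\omega_i$,

$$v_ic_i>\frac1{2n},\qquad v_i>\frac1{2n},\qquad c_i>c_*:=\frac1{2nV}. \tag{5}$$

We next decide how each participant ranks the points of the loop. Define the compact set

$$D=\{(s,t):0\le\sigma\le2\}\ \cup\ \{(s,t):s\notin(0,\tfrac12),\ \sigma\notin(-3,0)\}.$$

**Lemma 3 (Loss orderings).** *There are positive Lipschitz functions $m_i$, constant on $B$, and functions $h_i:\mathbb T\to\mathbb R$ with $h_i'=-m_ic_i$, such that $\omega_i(s)>0$ and $h_i(t)\le h_i(s)$ imply $(s,t)\in D$.*

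*Proof.* Put $m_i=[c_i]_++\epsilon+\beta_i$, where $\beta_i\ge0$ is a $C^\infty$ bump supported in $(6i-5,6i-4)$. For small $\epsilon>0$, we have $\int_{\mathbb T}([c_i]_+^2+\epsilon c_i)>0$. Since $c_i<0$ on the support of the bump, we can scale $\beta_i$ so that $\int_{\mathbb T}m_ic_i=0$. Then $-m_ic_i$ has a periodic antiderivative $h_i$.

Suppose that $\omega_i(s)>0$ and that $\beta_i$ vanishes on an arc $[t,s]$ with $t<s$. Then

$$h_i(t)-h_i(s)=\int_t^s\big([c_i]_+^2+\epsilon c_i\big).$$

We have $c_i\ge c_*/2$ within distance $c_*/(2\Lambda)$ of $s$, so the integral is positive if $t$ lies this close. Otherwise it is at least $c_*^3/(8\Lambda)-(6n+1)\epsilon$, which is positive for small $\epsilon$. In both cases $h_i(t)>h_i(s)$.

Since $c_i(s)>0$, the point $s$ lies outside $[6i-5,6i]$, and $\beta_i$ vanishes on $[s-3,s]$. Thus $h_i(t)\le h_i(s)$ excludes $\sigma\in(-3,0)$, which suffices when $s\notin B$. If $s\in B$, then $i=1$ and $\beta_1$ is supported in $(1,2)$. The same argument leaves only $t\in[s,2]$. □

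### B.2 A curve with two scales

Fix an even $C^\infty$ function $\varphi\ge0$ supported on $[-\frac12,\frac12]$, with $\int\varphi^2=1$ and $\varphi'<0$ on $(0,\frac12)$. The convolution $k=\varphi*\varphi$ is even and supported on $[-1,1]$. It satisfies $k(0)=1$ and $\kappa:=-k''(0)>0$. Also, $k'<0$ on $(0,1)$, because

$$k'(z)=\int_0^{1/2}\varphi'(r)\,[\varphi(z-r)-\varphi(z+r)]\,dr .$$

For $0<\ell\le3$, the translates $e_\ell(s)=\ell^{-1/2}\varphi((\cdot-s)/\ell)\in L^2(\mathbb T)$ satisfy $\langle e_\ell(s),e_\ell(t)\rangle=k(\sigma/\ell)$.

**Lemma 4 (Slow component).** *There are a $C^\infty$ curve $\alpha:\mathbb T\to L^2(\mathbb T)$ and $b_0>0$ such that*

$$T(s,t):=\langle\alpha'(s),\alpha(t)-\alpha(s)\rangle\ge b_0|\sigma|\qquad\text{on }D.$$

*Proof.* Choose $\rho\in C^\infty(\mathbb T)$ with $\rho'<0$ outside $(0,\frac12)$. Let $R=1+\epsilon\rho$ for small $\epsilon>0$, and put $\alpha(s)=R(s)e_3(s)$. Then

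$$T(s,t)=R'(s)\big(R(t)k(\sigma/3)-R(s)\big)-\tfrac13R(s)R(t)k'(\sigma/3).$$

For $0\le\sigma\le2$, the second term is at least a fixed positive multiple of $\sigma$, while the first is $O(\epsilon\sigma)$. The rest of $D$ lies in the compact set where $s\notin(0,\frac12)$ and either $\sigma\ge2$ or $\sigma\le-3$. There the second term is nonnegative. The first is positive, since $R'(s)<0$ and $k(\sigma/3)\le k(2/3)<1$. □

**The fast component.** For parameters $\ell\in(0,1)$ and $M>0$, define a curve in $L^2(\mathbb T)\oplus L^2(\mathbb T)$ by

$$\gamma(s)=\big(\alpha(s),Me_\ell(s)\big).$$

Its squared speed is $S=E+\|\alpha'\|^2$, where $E=M^2\kappa/\ell^2$. Its unit tangent is $\tau=\gamma'/\sqrt S$. Put

$$Q(\sigma)=-\frac\ell\kappa k'(\sigma/\ell),\qquad N(\sigma)=1-k(\sigma/\ell).$$

The function $Q$ has the sign of $\sigma$ for $|\sigma|<\ell$, vanishes elsewhere and equals $\sigma+O(|\sigma|^3)$ near zero. The function $N$ is positive for $\sigma\neq0$.

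We use three vectors in the second summand. With $\psi(r)=-\varphi(r)-2r\varphi'(r)$, let

$$\xi(s)=\frac ME\,e_\ell'(s),\qquad\zeta(s)=\frac{\ell^{3/2}}{\kappa M}\,\psi\Big(\frac{\cdot-s}\ell\Big),\qquad\nu(s)=-\frac1Me_\ell(s).$$

Their inner products with $\gamma(t)-\gamma(s)$ are $Q(\sigma)$, $\sigma Q(\sigma)$ and $N(\sigma)$, respectively. The second identity uses

$$zk'(z)=\big((r\varphi')*\varphi\big)(z)+\big((r\varphi)'*\varphi\big)(z)=-(\psi*\varphi)(z).$$

Their norms are $E^{-1/2}$, $\ell\|\psi\|_2(\kappa E)^{-1/2}$ and $1/M$.

For a third parameter $\delta>0$, define

$$Y_i^0=S(c_i\xi+\Lambda\zeta)+\delta\nu,\qquad Z=\gamma'-\sum_jv_jY_j^0,\qquad Y_i=Y_i^0+\frac{\omega_i}{v_i}Z. \tag{6}$$

We set $\omega_i/v_i=0$ outside the support of $\omega_i$. By (5), this ratio is Lipschitz and at most $2n$. The vector $Y_i^0$ respects participant $i$'s ordering. The correction $Z$ makes the weighted sum equal the velocity, and only participants with substantial weight absorb it. Write

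$$p_i=Y_i/\sqrt S-c_i\tau,\qquad P_i(s,t)=\langle Y_i(s),\gamma(t)-\gamma(s)\rangle .$$

**Lemma 5 (Small tilts respect all orderings).** *The parameters $\ell,M,\delta$ can be chosen so that, for every $s$,*

$$p_i\perp\tau,\qquad\sum_iv_ip_i=0,\qquad\sum_i\|p_i\|^2<\lambda_{\min}(G(s)), \tag{7}$$

*and $P_i(s,t)>0$ whenever $t\ne s$ and $h_i(t)\le h_i(s)$.*

*Proof.* Coefficients without an argument are evaluated at $s$. We have

$$P_i^0:=\langle Y_i^0,\gamma(t)-\gamma(s)\rangle=S(c_i+\Lambda\sigma)Q(\sigma)+\delta N(\sigma). \tag{8}$$

Differentiating at $t=s$ gives $\langle Y_i^0,\gamma'\rangle=Sc_i$. Hence $Z\perp\gamma'$ and $p_i\perp\tau$. Equation (6) gives $\sum_iv_iY_i=\gamma'$, so $\sum_iv_ip_i=0$.

For the size of the tilts, observe that

$$Y_i^0-c_i\gamma'=c_i\big(\|\alpha'\|^2\xi-(\alpha',0)\big)+S\Lambda\zeta+\delta\nu,\qquad Z=-\sum_jv_j(Y_j^0-c_j\gamma').$$

Suppose that $E\ge1+4n\max\|\alpha'\|^2$ and $\delta\le M$. These identities give $\|p_i\|\le C(\ell+E^{-1/2})$, with $C$ independent of $\ell,M,\delta$. Choose $\ell\le1/(4nV\Lambda)$ small and then $M$ large, so that the condition on $E$ and (7) both hold.

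Now let $t\ne s$ and $h_i(t)\le h_i(s)$. We claim that $(c_i+\Lambda\sigma)Q(\sigma)\ge0$. If this fails with $\sigma>0$, then $c_i<0$ throughout $[s,t]$. If it fails with $\sigma<0$, then $c_i>0$ throughout $[t,s]$. Either case gives $h_i(t)>h_i(s)$, a contradiction. Thus $P_i^0>0$, which suffices when $\omega_i=0$.

When $\omega_i>0$, write $P_i=(1-\omega_i)P_i^0+\omega_iP_i^1$. With $\bar v=\sum_{j\ne i}v_j$, we have

$$\begin{aligned}v_iP_i^1&=T+EQ-\sum_{j\neq i}v_jP_j^0\\&=T+\big(Sv_ic_i-\|\alpha'\|^2-\bar vS\Lambda\sigma\big)Q-\bar v\delta N .\end{aligned}$$

Lemma 3 gives $(s,t)\in D$. Therefore $T\ge b_0|\sigma|$, and $Q$ is nonzero only if $0<\sigma<\ell$. In that range $Q>0$, and its coefficient is at least $S(\frac1{2n}-\frac1{4n}-\frac1{4n})=0$. Finally, $N(\sigma)\le\|k'\|_\infty|\sigma|/\ell$. A sufficiently small $\delta$ makes $P_i^1>0$ for all these pairs. □

### B.3 From orderings to convex losses

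An exponential rescaling turns the orderings into values that satisfy the convexity inequality.

**Lemma 6 (Convexification).** *For large $K$, put $f_i=e^{Kh_i}$ and $\mu_i=Km_if_i$. There is $b>0$ such that, for all $i,s,t$,*

$$f_i(t)-f_i(s)+\frac{\mu_i(s)}{\|\gamma'(s)\|}\big\langle c_i(s)\tau(s)+p_i(s),\,\gamma(t)-\gamma(s)\big\rangle\ge b\sigma^2. \tag{9}$$

*Proof.* Fix $i$ and drop it from the notation. Put $\Delta=h(t)-h(s)$ and $\widetilde P=m(s)P(s,t)/S(s)$. The left side of (9), divided by $Kf(s)$, equals

$$\frac{e^{K\Delta}-1}K+\widetilde P=(\Delta+\widetilde P)+\frac{e^{K\Delta}-1-K\Delta}K. \tag{10}$$

The last term is at least $\frac13\min(K\Delta^2,|\Delta|)$. As a function of $t$, the sum $\Delta+\widetilde P$ vanishes together with its derivative at $t=s$, and that derivative is uniformly Lipschitz. Hence $|\Delta+\widetilde P|\le C\sigma^2$, with $C$ independent of $K$. We treat three cases.

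*Nearby points with a small cosine.* If $|c(s)|\le c_*$, then $\omega(s)=0$. Equation (8) and $h'=-mc$ give

$$\begin{aligned}\widetilde P&\ge m(s)\big(c(s)\sigma+\Lambda\sigma^2\big)-O(|\sigma|^3),\\ \Delta&\ge-m(s)\big(c(s)\sigma+\tfrac12\Lambda\sigma^2\big)-O\big((|c(s)|+|\sigma|)\sigma^2\big).\end{aligned}$$

Thus there is $a\in(0,c_*]$ such that (10) is at least $m(s)\Lambda\sigma^2/4$ whenever $|c(s)|\le a$ and $|\sigma|\le a$.

*Nearby points with a larger cosine.* If $|c(s)|>a$ and $|\sigma|\le a/(2\Lambda)$, then $|\Delta|\ge b_1|\sigma|$, where $b_1=\frac a2\min m$. Put $a'=\min\{a/(2\Lambda),\,b_1/(3C+3)\}$. For $|\sigma|\le a'$ and $K\ge(3C+3)/b_1^2$, the last term of (10) is at least $(C+1)\sigma^2$. Hence (10) is at least $\sigma^2$.

*Distant points.* On the compact set $|\sigma|\ge a'$, Lemma 5 gives $\widetilde P>0$ wherever $\Delta\le0$. Hence there is $b_2>0$ such that $\widetilde P\ge b_2$ wherever $\Delta\le b_2$. For these pairs, (10) is at least $b_2-1/K$. For the remaining pairs, it tends to infinity uniformly with $K$. □

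**Reduction to finite dimension.** Take finite-rank orthogonal projections $\Pi$ that converge strongly to the identity. This convergence is uniform on compact sets, so $\Pi\gamma\to\gamma$ in $C^2$ and $\Pi p_i\to p_i$ uniformly. Replace $\gamma$ by $\Pi\gamma$ and $\tau$ by the new unit tangent. Replace $p_i$ by the component of $\Pi p_i$ perpendicular to this tangent.

For large rank, (7) still holds. As a function of $t$, the third term of (9) still has value zero and derivative $\mu_ic_i$ at $t=s$. Its second derivative changes by a uniformly small amount, so (9) holds with $b/2$. We may therefore assume that $\gamma$ and the $p_i$ lie in a finite-dimensional space. The curve is $C^\infty$, and the $p_i$ are Lipschitz on $\mathbb T$ and $C^\infty$ on $B$.

### B.4 Restoring the profiles

The vectors $c_i\tau+p_i$ do not yet have the prescribed inner products. We supply the difference in $n$ extra coordinates.

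**Lemma 7 (Exact realization).** *There are Lipschitz maps $q_i:\mathbb T\to\mathbb R^n$, which are $C^\infty$ on $B$, such that the vectors $u_i=(c_i\tau+p_i,q_i)$ have Gram matrix $G(s)$ and satisfy $\sum_iv_iu_i=(\tau,0)$.*

*Proof.* Let $H=G-cc^\top-(\langle p_i,p_j\rangle)_{ij}$. For $z\in\mathbb R^n$, put $z'=z-(c^\top z)v$. Using $Gv=c$, $c^\top v=1$ and (7), we obtain

$$z^\top Hz=z'^\top Gz'-\Big\|\sum_iz_i'p_i\Big\|^2\ge\Big(\lambda_{\min}(G)-\sum_i\|p_i\|^2\Big)\|z'\|^2 .$$

Thus $H$ is positive semidefinite, and its kernel is spanned by $v$. Let $q_i$ be the columns of $H^{1/2}$. Both identities follow. With $\hat v=v/\|v\|$, we have $H^{1/2}=(H+\hat v\hat v^\top)^{1/2}-\hat v\hat v^\top$. The square root is $C^\infty$ on positive definite matrices, which gives the stated regularity. □

Identify $\gamma$ with $(\gamma,0)$ and put $g_i=\mu_iu_i/\|\gamma'\|$. Inequality (9) is then (4). By Lemma 1, the image $\Gamma$ of $\gamma$ is embedded, and there are smooth, strongly convex losses with $-\nabla F_i(\gamma(s))=g_i(s)$. Their profile at $\gamma(s)$ is $G(s)$. The rule therefore returns $a(s)\tau(s)$, where $a=\sqrt{w^\top Gw}>0$. Hence $\Gamma$ is a periodic orbit, and every loss strictly decreases along $B$.

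### B.5 Making the cycle stable

Near $\Gamma$, write $x=\gamma(s)+y$ with $y\perp\tau(s)$. These coordinates are $C^\infty$. Let $\chi$ be a $C^\infty$ cutoff supported in a thin tube over the interior of $B$ and not identically zero on $\Gamma$. On $B$, each $c_i$ is a positive constant. Define the compactly supported $C^\infty$ maps

$$X_i(x)=\chi(x)\sqrt{\|g_i(s)\|/c_i}\ \big(c_iy,\ \langle u_i(s),y\rangle\big),\qquad\Phi_i=J\epsilon\Big(\sqrt{\epsilon^2+\|X_i\|^2}-\epsilon\Big).$$

The function $X\mapsto\sqrt{\epsilon^2+\|X\|^2}$ is convex and 1-Lipschitz. Thus $\nabla^2\Phi_i\succeq-CJ\epsilon I$, with $C$ independent of $J$ and $\epsilon$. For any gain $J>0$, we choose $\epsilon$ so small that $F_i+\Phi_i$ remains strongly convex. This loss is smooth and has the same values and gradients as $F_i$ on $\Gamma$.

Below, $\approx$ denotes equality up to $O(\|y\|)+O_J(\|y\|^2)$ as $y\to0$, where the first constant is independent of $J$. We evaluate $\chi,g_i,u_i,\tau$ on the curve. Since the derivative of $y$ on $\Gamma$ is $I-\tau\tau^\top$,

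$$-\nabla(F_i+\Phi_i)(x)\approx\|g_i\|\Big[u_i-J\chi^2\Big(c_iy+\frac{\langle u_i,y\rangle}{c_i}(u_i-c_i\tau)\Big)\Big],$$

with the correction read as zero outside the support of $\chi$. Let $\Theta=J\chi^2(\tau y^\top-y\tau^\top)$. This matrix is skew-symmetric and does not depend on $i$. The bracket equals

$$\big(1-J\chi^2\langle u_i,y\rangle/c_i\big)u_i+\Theta u_i .$$

After normalization, participant $i$'s direction at $x$ is therefore $\approx e^\Theta u_i$. The common rotation $e^\Theta$ preserves the profile, and $w$ is locally Lipschitz. Consequently,

$$U(x)\approx a\,e^\Theta\tau\approx a(\tau-J\chi^2y),\qquad\langle U(x),y\rangle\le\big(C-Ja\chi^2+o(1)\big)\|y\|^2,$$

with $C$ independent of $J$. For large $J$, the function $C-Ja\chi^2$ has negative time average. Lemma 2 shows that $\Gamma$ is stable, which proves (b).

**The size of the oscillation.** Rename the modified losses $F_i$ and let $z=\gamma(\frac14)$. Each loss strictly decreases through $z$, so $\max_\Gamma F_i>F_i(z)$. Compose $F_i$ with a $C^\infty$ convex function that is the identity on $(-\infty,F_i(z)]$, is affine for large arguments and is sufficiently large at $\max_\Gamma F_i$. The composition is smooth and strongly convex, and it has the same gradient directions. It preserves $F_i(z)$ and $\min F_i$, which proves the last statement of Theorem 1. □

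## C Proof of Theorem 2

For a tuple $\mathbf g\in\Omega^*$, let $\tau(\mathbf g)=A(\mathbf g)/\|A(\mathbf g)\|$ and $r(\mathbf g)=(\langle\tau(\mathbf g),g_i\rangle)_i$. The vector $r$ lists the decrease of each loss per unit length. Suppose that (a) fails. The convex cone generated by $r(\Omega^*)$ then lies in no closed half-space through the origin, so it is $\mathbb R^n$. Hence finitely many vectors $r(\mathbf g^j)$ generate $\mathbb R^n$ as a convex cone.

**One arc for each tuple.** Fix $j$. Choose a Lipschitz path $\mathbf g(s)$, $s\in[0,1]$, in $\Omega^*$ from a unanimous tuple to $\mathbf g^j$, constant near $s=0$. Let $\Lambda\ge1$ be a Lipschitz constant of $\tau(s)=\tau(\mathbf g(s))$. Draw an entry arc with velocity $\gamma'(s)=e^{2\Lambda s}\tau(s)$, and label $\gamma(s)$ by $\mathbf g(s)$. For $s<t$,

$$\langle\gamma(t)-\gamma(s),\tau(t)\rangle\ge\int_s^te^{2\Lambda z}\big(1-\Lambda(t-z)\big)\,dz>0,$$

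because the weighted mean of $t-z$ is at most $1/(2\Lambda)$. The entry arc is therefore injective and lies behind the hyperplane through its endpoint perpendicular to $\tau(1)$.

Continue with a straight segment of length $\ell_j\ge0$, labeled by $\mathbf g^j$. Finish with an exit arc that repeats the labels and velocities of the entry arc in reverse order. The exit arc is the reflection of the entry arc through the midpoint of the segment, so the three pieces form an embedded arc. The integral of $r$ over it, with respect to length, is a fixed vector plus $\ell_jr(\mathbf g^j)$. Choose the lengths $\ell_j$ so that these integrals sum to $-\mathbf 1$.

**Closing the curve.** Translate the arcs so that they are disjoint. Their ends are straight and have unanimous labels. Since $d\ge3$, we can join them by $C^\infty$ arcs in general position to obtain an embedded closed $C^{1,1}$ curve $\Gamma$. Label each joining point by the unanimous tuple $(m\tau,\dots,m\tau)$, where $\tau$ is the unit tangent. Choose $m>0$ Lipschitz, matching the labels at the ends, with total integral one. Then $\int_\Gamma r=0$, and the rule maps every label to a positive multiple of the tangent.

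Parametrize $\Gamma$ by length and let $f_i$ be a periodic antiderivative of $-r_i$. Since $f_i'=-\langle g_i,\gamma'\rangle$ and $g_i$ is Lipschitz, the left side of (4) is $O(\sigma^2)$. Since $\Gamma$ is embedded, $\|\gamma(t)-\gamma(s)\|$ is at least a fixed positive multiple of $|\sigma|$. Thus $f_i+C\|\gamma\|^2$ and $g_i-2C\gamma$ satisfy (4) for large $C$. Apply Lemma 1, subtract $C\|x\|^2$ and multiply by a compactly supported cutoff equal to one near $\Gamma$. We obtain smooth, bounded losses for which $\Gamma$ is a periodic orbit.

**Stability.** Add $J\chi^2\|y\|^2/2$ to every loss, where $\chi$ is a cutoff around an interior point of a joining arc. Near that point, every submission is $\approx m\tau-J\chi^2y$, in the notation of Appendix B.5. We have $A(g,\dots,g)=a(g)g$ with $a$ continuous and positive. Local Lipschitz continuity therefore gives

$$\langle U(x),y\rangle\le\big(C-Ja\chi^2+o(1)\big)\|y\|^2$$

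near all of $\Gamma$, with $C$ independent of $J$. Lemma 2 applies for large $J$. □

## D Proofs of the Consequences

### D.1 Proof of Corollary 1

**Directional rules.** In $\mathbb R^{n+1}$, take $u_j=\sqrt{1-\epsilon}\,e_0+\sqrt\epsilon\,e_j$ for an orthonormal basis $e_0,\dots,e_n$. For all small $\epsilon$, (3) gives $U\neq0$. Hence $\Omega^*$ is well defined and is an operating region.

Fix a client $i$. The span of the other directions has codimension two, so the unit vectors outside it form a connected dense subset of the sphere. As $u_i$ ranges over this subset, (3) keeps $U$ nonzero and the profile in $\Omega^*$. If $\|u_i+e_0\|<\theta$, then

$$\langle U,u_i\rangle\le-\langle U,e_0\rangle+\theta\|U\|<0 .$$

Thus no client has a veto, and Theorem 1 applies. Without a trusted server, apply it instead to the component of the base profile in the open set where $w\ne0$ and all but one of the clients agree up to the prescribed angle. For small $\epsilon$, this component contains all the profiles just used.

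**General rules.** Suppose that Theorem 2(a) holds, and fix a client $i$. By (3), the tuples in which everyone else submits $g$ form a connected subset of $\Omega^*$, on which $\langle U,g\rangle>0$. Taking $g_i=tg$ gives $\sum_{j\ne i}\lambda_j+t\lambda_i\ge0$ for every $t\neq0$. Hence $\lambda_i=0$ for each client. Since $\lambda\neq0$, there is a trusted server, and the same inequality makes its coefficient positive. □

### D.2 Proof of Proposition 1

Take $\mathcal N$ and $\epsilon$ from Definition 1, with $\mathcal N$ so small that profiles on its closure lie in $\Omega$. Let $\bar\eta$ bound the step sizes. The aggregates are bounded, and the momentum vector $\widehat{\mathbf m}_t$ is their exponentially weighted average, with or without bias correction. Aggregates at least $J$ rounds old have total weight at most $\beta^J$. Fix $J$ so large that they and the initialization contribute an error of at most $\epsilon/4$.

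Any $J+W$ consecutive rounds move the model by $O(\bar\eta)$. A run started close enough to $\Gamma$ therefore stays in $\mathcal N$ during its first $J+W$ rounds. Afterwards, while it remains in $\mathcal N$, its last $J+W$ iterates lie within $O(\bar\eta)$ of $x_t$. Continuity and compactness give $\|\widehat{\mathbf m}_t-U(x_t)\|\le\epsilon/2$ for small $\bar\eta$. By induction, all later steps have the form (1).

For Adam, let $\mathcal E:\mathbb R^d\to\mathbb R^{dk}$ repeat each coordinate $k$ times and divide by $\sqrt k$. Use the smooth, strongly convex losses

$$\widetilde F_i(z)=F_i(\mathcal E^\top z)+\tfrac12\|z-\mathcal E\mathcal E^\top z\|^2 .$$

By symmetry, a run started in the range of $\mathcal E$ with zero moments stays in that range. Every coordinate of every aggregate is then $O(k^{-1/2})$. If $\varepsilon_A>0$ is Adam's denominator constant, all its denominators equal $\varepsilon_A+O(k^{-1/2})$. Its step is therefore $\eta_t/\varepsilon_A$ times a vector within $O(k^{-1/2})$ of $\widehat{\mathbf m}_t$ in norm. For large $k$, this additional error is at most $\epsilon/2$, and the same induction applies. □
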